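# How Large Is an Infinite Budget? Convergence Rates for Crowdsourcing Labels for Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget allocation policies for labeling a graph of dependent instances have been justified by their behavior at infinite budget. This work asks how many labels it takes to get near that limit. We use the Bayesian model in which the marginals of the GraphOBA factor graph are true posteriors: classes are binary, dependency matrices are known, and soft labels have a symmetric Beta$(\alpha,\alpha)$ prior with $\alpha$ fixed. Inference is exact and every vertex can be queried. For $N$ vertices and budget $T$, with $N$ large and $T\le N^2/\log^2N$, we prove that the worst-case gap between the optimal accuracy and the infinite-budget accuracy is of order $\min\{1,N^{3/2}/T\}$. Round robin achieves this bound on every graph. No adaptive policy improves the order on certain bounded-degree graphs whose edges are all heterophilous, with strengths that depend on $N$. On homophilous graphs of any degree and strength, the gap is $O((N/T)^\gamma)$ with $\gamma=\min\{1,(1+\alpha)/2\}$. The worst-case budget for a fixed small gap is therefore $\Theta(N)$ under homophily and $\Theta(N^{3/2})$ under heterophily.

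## 1 INTRODUCTION

A requester who buys labels from a crowd pays for every answer, and the answers disagree. Repeating a question gradually reveals the *soft label* of an instance, which is the fraction of workers who would call it positive. Once all soft labels are known, further spending buys nothing. The accuracy at that point is a ceiling for every allocation policy.

Frazier et al. [2008] and Chen et al. [2013] give sequential policies for independent instances. Kulkarni et al. [2023] place the instances on a graph. Their method, GraphOBA, feeds the estimated soft labels into a factor graph and measures progress by the confidence of the resulting marginals. Their theoretical analysis fixes the graph and lets the budget go to infinity.

However, such a limit does not say how the budget must grow with the graph. For independent instances, a bounded number of labels per instance brings the accuracy within any fixed distance of the ceiling. On a graph, the decision at one vertex depends on all $N$ soft labels. Each is estimated with a small error, and the errors may accumulate. Does a bounded number of labels per vertex still suffice? If not, how many are needed?

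In this work, we answer both questions for the Bayesian model of Section 4.1, with exact inference and access to every vertex. Our contributions are the following.

1. We prove that round robin comes within $O(N^{3/2}/T)$ of the ceiling on every graph. The bound holds for every joint distribution of the classes.
2. We prove that a bounded number of labels per vertex suffices on every homophilous graph, whatever its size, degrees and dependency strengths.
3. We construct bounded-degree heterophilous graphs, with dependency matrices that vary with $N$, on which every adaptive policy stays $\Omega(\min\{1,N^{3/2}/T\})$ below the ceiling. This holds for large $N$ and $T\le N^2/\log^2N$.

The exponent $3/2$ has a simple interpretation. With $n$ labels per vertex, about $N/n$ nats of evidence remain uncollected. The total evidence for a labeling fluctuates on the scale $\sqrt N$. The missing evidence can therefore change the outcome until $n$ exceeds $\sqrt N$.

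## 2 RELATED WORKS

Chen et al. [2013] prove consistency of the optimistic knowledge gradient for independent instances. Kulkarni et al. [2023] introduce the graph setting, and Kulkarni et al. [2025] also estimate the dependencies. Finite-budget guarantees are known when tasks are linked through shared workers [Karger et al., 2014, Ok et al., 2016]. There the true classes are independent a priori. We know of no earlier convergence rate that is uniform over dependency graphs.

The closest mathematical results come from coding theory. Tillich and Zémor [2000] use isoperimetry to show that linear codes of linear distance have decoding thresholds of width $O(N^{-1/2})$. Hassani et al. [2018] note that this width is the smallest possible. These results compare erasure channels, or binary symmetric channels, at different noise levels. Our lower bound borrows the isoperimetric idea, but it must handle observations chosen by an adaptive policy. For this we use a change of measure of the kind used for disordered pinning models [Derrida et al., 2009]. We turn a code into a graph by the construction of Feige et al. [1996]. A square-root dependence on dimension also appears in sample amplification [Axelrod et al., 2024].

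For ferromagnets in random fields, Krzakala et al. [2010] and Chatterjee [2015] use nonnegative covariances to exclude spin-glass behavior. Our homophily bound rests on the same positivity. It needs a weighted covariance estimate, because for small $\alpha$ many soft labels are close to 0 or 1.

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

Let $G=(V,E)$ have $N$ vertices. Vertex $v$ has a class $l_v\in\{+1,-1\}$ and a soft label $\theta_v\in(0,1)$. Each edge carries a known $2\times2$ matrix $C_{uv}$ with positive entries, and
$$\mu(l)\propto\prod_{uv\in E}C_{uv}(l_u,l_v).$$
A query at $v$ returns $+1$ with probability $\theta_v$, independently given $\theta$. A policy makes $T$ queries, each of which may depend on earlier answers and on private randomness. It then outputs guesses $\hat l_v$.

The graph is *homophilous* if $\det C_{uv}\ge0$ on every edge, and *heterophilous* if $\det C_{uv}<0$ on every edge. It is *balanced* if it becomes homophilous after the two class names are exchanged at some vertices. Every forest is balanced.

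### 3.2 FACTOR GRAPH MARGINALS

For $x\in(0,1)$, write $x^{(+1)}=x$ and $x^{(-1)}=1-x$. A vector of *potentials* $x\in(0,1)^V$ defines
$$\mu_x(l)\propto\mu(l)\prod_v x_v^{(l_v)},\qquad P_v(x)=\mu_x(l_v=+1).\tag{1}$$
If $v$ has received $n_v$ labels, of which $n_v^+$ are positive, its potential is the Beta posterior mean
$$\omega_v=\frac{\alpha+n_v^+}{2\alpha+n_v}.$$
The marginals $P_v(\omega)$ are the quantities that belief propagation approximates in GraphOBA.

Throughout, $\alpha>0$ is fixed. The letters $c$ and $K$ denote positive constants that depend only on $\alpha$ and may change from line to line.

### 3.3 KNOWN RESULTS

We use three published results.

**(F1)** [Fortuin et al., 1971] On a homophilous graph, $l_u$ and $l_v$ have nonnegative covariance under every $\mu_x$.

**(F2)** [Bobkov and Houdré, 1997] Let $L_1,\dots,L_N$ be i.i.d. real variables whose density is at least a positive constant times $\min\{H,1-H\}$, where $H$ is their distribution function. Then every Lipschitz $\phi:\mathbb R^N\to\mathbb R$ satisfies
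$$\mathbb E|\phi(L)-\operatorname{median}\phi(L)|\le K'\,\mathbb E\|\nabla\phi(L)\|_2,$$
with $K'$ independent of $N$.

**(F3)** [Gallager, 1963] There is $\delta_0>0$ with the following property. For every large multiple $m$ of 3, some binary linear code of length $2m$ and distance at least $\delta_0m$ is defined by $m$ parity checks, with six variables in each check and each variable in three checks.

We also use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

## 4 METHODOLOGY

Section 4.1 gives the joint law under which Eq. (1) is a posterior, and Section 4.2 defines the gap to the ceiling. Sections 4.3 to 4.5 bound this gap for general, homophilous and heterophilous graphs.

### 4.1 BAYESIAN SETUP

In the problem formulation of Kulkarni et al. [2023], $\theta_v$ is both the probability of the positive class and the probability of a positive answer. Accordingly, draw the $\theta_v$ independently from the Beta$(\alpha,\alpha)$ density $f$, set $l_v=+1$ with probability $\theta_v$, and reweight the joint law by the edge matrices.

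Equivalently, $l\sim\mu$, and given $l$ the $\theta_v$ are independent with densities $2\theta^{(l_v)}f(\theta)$. This description, and the two propositions below, apply to any distribution $\mu$ on $\{\pm1\}^V$.

**Proposition 1** *Under any policy, the posterior of $l$ is $\mu_\omega$. If some soft labels are also revealed, their values replace the corresponding potentials.*

*Proof.* The policy's choices contribute a factor to the likelihood that does not depend on $(l,\theta)$. Vertex $v$ contributes $2\theta_v^{(l_v)}f(\theta_v)\theta_v^{n_v^+}(1-\theta_v)^{n_v-n_v^+}$. As a function of $l_v$, this is proportional to $\theta_v^{(l_v)}$, and its integral over $\theta_v$ is proportional to $\omega_v^{(l_v)}$. ∎

### 4.2 OBJECTIVE FUNCTION

Let $h(z)=\max(z,1-z)$. The optimal expected accuracy and the ceiling are
$$A_T=\sup_\pi\frac1N\,\mathbb E^\pi\sum_v h(P_v(\omega)),\qquad A_\infty=\frac1N\,\mathbb E\sum_v h(P_v(\theta)).$$
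The first is the GraphOBA objective, divided by $N$ and evaluated under the law of Section 4.1. Write $A_T^{\rm RR}\le A_T$ for the accuracy of round robin. The *gap* is $A_\infty-A_T$.

**Proposition 2** *Let $X_v=2P_v(\theta)-1$. For every policy and every rule for the guesses,*
$$A_\infty-\frac1N\sum_v\Pr(\hat l_v=l_v)=\frac1N\sum_v\mathbb E\big[|X_v|\,\mathbf 1(\hat l_vX_v<0)\big].$$

*Proof.* Given $\theta$, the guesses are independent of $l$. Hence $\Pr(\hat l_v=l_v)=\frac12+\frac12\mathbb E[\hat l_vX_v]$, while $h(P_v(\theta))=\frac12+\frac12|X_v|$. ∎

### 4.3 BUDGET FOR GENERAL GRAPHS

**Theorem 1** *For every distribution $\mu$ on $\{\pm1\}^V$ and every $T\ge1$,*
$$A_\infty-A_T^{\rm RR}\le K\,N^{3/2}/T.$$

The proof replaces estimated soft labels by exact ones, one vertex at a time (Appendix A). The benefit to $v$ from making $u$ exact is at most $KN/T$ times what $\theta_v$ teaches us about $l_u$, measured by a suitable bounded risk. For fixed $u$, the latter quantities sum to $O(\sqrt N)$ on average over the replacement process. The details are in Appendix B.

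### 4.4 BUDGET UNDER HOMOPHILY

**Theorem 2** *Let $\gamma=\min\{1,(1+\alpha)/2\}$. For every balanced graph and every $T\ge1$,*
$$A_\infty-A_T^{\rm RR}\le K\,(N/T)^\gamma .$$
*For $\alpha\ge1$, the exponent cannot be improved for round robin.*

The proof measures how far each potential exceeds what the other vertices predict for it. Under homophily, these surprises are negatively correlated in pairs. Their sum has nonnegative variance, which limits the total dependence left in the posterior to $O(N)$. The details are in Appendix C.

### 4.5 BUDGET UNDER HETEROPHILY

**Theorem 3** *For every sufficiently large $N$, there is a heterophilous graph with $N$ vertices and maximum degree at most $K$ such that, for all $1\le T\le N^2/\log^2N$,*
$$A_\infty-A_T\ge c\min\{1,N^{3/2}/T\}.$$
*The dependency matrices depend on $N$ but not on $T$.*

The likely labelings of this graph form an error-correcting code, tuned so that exact soft labels are barely enough to decode it. We show that every policy leaves $cN^2/T$ of the log-odds for the true labeling uncollected, with high probability. The details are in Appendix D.

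**Corollary 1** *Fix a sufficiently small $\varepsilon>0$ and let $N$ be sufficiently large. The least budget that guarantees a gap of at most $\varepsilon$ lies*

- *between $cN^{3/2}/\varepsilon$ and $KN^{3/2}/\varepsilon$ over all graphs, and also over heterophilous graphs with the degree bound of Theorem 3;*
- *between $N/2$ and $KN\varepsilon^{-1/\gamma}$ over homophilous graphs.*

*Proof.* The gap is nonincreasing in $T$, so the theorems give every bound except $N/2$. On the edgeless graph with $T\le N/2$, at least half of the vertices receive no label. By Proposition 2, the gap is at least $\frac12\mathbb E|\theta_v-\frac12|$. ∎

## 5 DISCUSSION

**The benchmark graphs.** All five factor graphs in the experiments of Kulkarni et al. [2023] are balanced. The three citation graphs are homophilous. For WebKB and Bitcoin, the edge signs come from the ground truth, so exchanging the class names at the negative vertices makes them homophilous. At their value $\alpha=0.1$, Theorem 2 has exponent $0.55$.

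**The model.** Our setup differs from theirs in two respects. First, their transition probabilities use only the counts at the queried vertex, whereas we use the joint law that makes the marginals posteriors. Second, they also identify the positive class with the event $\theta_v\ge\frac12$, and state consistency as perfect accuracy. The marginals in Eq. (1) are not posteriors for that event. If it is the target, majority vote with $n$ labels per vertex has error at most $\int 2f(\theta)e^{-2n(\theta-1/2)^2}d\theta=O(n^{-1/2})$ on every graph. Our results concern the objective $\sum_v h(P_v)$, whose limit is below perfect accuracy.

**Algorithms.** Theorems 1 and 2 assume exact marginals, which can be hard to compute. They cover round robin, and hence the optimal policy, but not the greedy GraphOBA policies. Theorem 3 covers every policy and every inference method.

**What remains open.** The constants in Theorem 3 are very poor for small $\alpha$, and we do not prove it with matrices independent of $N$. Under homophily, we determine the dependence of the budget on $N$, but not the best dependence on $\varepsilon$ for adaptive policies.

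## 6 CONCLUSION

This work determines the worst-case budget needed to approach the infinite-budget accuracy on a graph of dependent instances. In the Beta model with exact inference, a fixed small gap costs $\Theta(N^{3/2})$ labels in the worst case, and adaptivity does not improve this order. Under homophily, the cost falls to $\Theta(N)$.

## A INTERPOLATION LEMMAS

The upper bounds in Theorems 1 and 2 are trivial for $T<N$. Extra labels cannot lower the Bayes accuracy, so we may assume $T=nN$ with $n\ge1$ an integer.

Let $\mathbb E_0$ refer to a single vertex with $\theta\sim f$ and with $\omega$ computed from $n$ labels. Then $\omega=\mathbb E_0[\theta\mid\text{labels}]$. Given the class $l_v$, either potential $x\in\{\theta_v,\omega_v\}$ has density $2x^{(l_v)}$ relative to its law under $\mathbb E_0$. Put
$$k_n(t)=\mathbb E_0|\theta-t|-\mathbb E_0|\omega-t|,\qquad \lambda=\min(\alpha,1),\qquad \bar t=\min(t,1-t).$$

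**Lemma 1** *For $t\in[0,1]$, we have $0\le k_n(t)\le K\,\bar t^{\,\lambda}\min(\bar t,1/n)$.*

*Proof.* Nonnegativity is Jensen's inequality. By symmetry, assume $t\le\frac12$. For any event $B$ determined by the labels, $\mathbb E_0|\omega-t|\ge\mathbb E_0[(\theta-t)(2\mathbf 1_B-1)]$. Hence
$$k_n(t)\le2\,\mathbb E_0\big[(\theta-t)(\mathbf 1(\theta\ge t)-\mathbf 1_B)\big].$$
Let $F$ be the distribution function of $f$. Taking $B$ to be the sure event gives $k_n(t)\le2tF(t)\le Kt^{1+\lambda}$. This settles $t<1/n$.

For $t\ge1/n$, let $B$ be the event that at least $j=\lfloor t(n+1)\rfloor$ labels are positive. Generate the labels by comparing $\theta$ with $n$ independent uniform variables, and let $W$ be the $j$th smallest of these. Then $B=\{W\le\theta\}$, so
$$k_n(t)\le2\,\mathbb E\big[|W-t|\,|F(W)-F(t)|\big].$$
For all $w\in[0,1]$ we have $|F(w)-F(t)|\le Kt^{\lambda-1}|w-t|$. Indeed, $f\le Kt^{\lambda-1}$ on $[t/2,3/4]$. For $w<t/2$ use $F(t)\le Kt^\lambda$, and for $w>3/4$ use $|w-t|\ge1/4$. Finally, $W\sim\mathrm{Beta}(j,n+1-j)$ gives
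$$\mathbb E(W-t)^2\le\frac t{n+2}+\frac1{(n+1)^2}\le\frac{2t}n.\qquad∎$$

For $\Theta\subseteq V$, let the observed potential $x_w$ be $\theta_w$ if $w\in\Theta$ and $\omega_w$ otherwise. For $u\ne v$, let $\nu$ be the law of $(l_u,l_v)$ given the potentials outside $\{u,v\}$. Define
$$p=\nu_{++}+\nu_{+-},\qquad \Delta=\nu_{++}\nu_{--}-\nu_{+-}\nu_{-+},$$
$$Z(t)=pt+(1-p)(1-t),\qquad q(t)=\frac{\nu_{++}t+\nu_{-+}(1-t)}{Z(t)}.$$
Thus $q(t)$ is the probability of $l_v=+1$ given all potentials except $x_v$, when $x_u=t$. Direct calculation gives
$$q'(t)=\frac{\Delta}{Z(t)^2},\qquad q(t)-q(\tfrac12)=\frac{(2t-1)\Delta}{Z(t)}.\tag{2}$$
Set $\Gamma_{uv}=0$ if $\Delta=0$, and otherwise
$$\Gamma_{uv}=2\int_0^1k_n(t)\,f(q(t))\,\frac{\Delta^2}{Z(t)^3}\,dt.\tag{3}$$
Let $\mathbb E_s$ denote expectation when $\Theta$ contains each vertex independently with probability $s$. Note that $\nu$ does not depend on whether $u$ or $v$ belongs to $\Theta$.

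**Lemma 2** *For every $\mu$,*
$$A_\infty-A^{\rm RR}_{nN}\le\frac Kn+\frac1N\int_0^1\sum_{u\ne v}\mathbb E_s\Gamma_{uv}\,ds.$$

*Proof.* Let $A_v(\Theta)=\mathbb E\,h(P_v(x))$. We bound $A_v(V)-A_v(\emptyset)$ in two steps.

First make $v$ exact. If the other potentials give $l_v=+1$ probability $z$, the conditional accuracy at $v$ is
$$2\,\mathbb E_0\max\{zx_v,(1-z)(1-x_v)\}=\tfrac12+\mathbb E_0|x_v-(1-z)|.\tag{4}$$
Hence $A_v(\{v\})-A_v(\emptyset)\le\sup k_n\le K/n$.

Next, $A_v(V)-A_v(\{v\})$ is the integral over $[0,1]$ of
$$\frac d{ds}\mathbb E_sA_v(\Theta\cup\{v\})=\sum_{u\ne v}\mathbb E_s\big[A_v(\Theta\cup\{u,v\})-A_v((\Theta\cup\{v\})\setminus\{u\})\big].$$
Condition on the potentials outside $\{u,v\}$. Then $x_u$ has density $2Z(x_u)$ relative to its law under $\mathbb E_0$. By Eq. (4), the accuracy at $v$ is $\frac12+\mathbb E_0\Phi(x_u)$, where
$$\Phi(t)=2Z(t)\varphi(q(t)),\qquad \varphi(z)=\mathbb E_0|\theta-z|=\varphi(1-z).$$
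If $\Delta=0$, then $\Phi$ is affine. Otherwise, $\varphi''=2f$ and Eq. (2) give $\Phi''=4f(q)\Delta^2/Z^3$. Since $\theta$ and $\omega$ have the same mean, Taylor's formula with integral remainder gives
$$\mathbb E_0\Phi(\theta)-\mathbb E_0\Phi(\omega)=\tfrac12\int_0^1\Phi''(t)k_n(t)\,dt=\Gamma_{uv}.\tag{5}$$
Averaging over $v$ proves the lemma. ∎

## B PROOF OF THEOREM 1

Define
$$\psi_t(z)=\frac{z(1-z)}{tz+(1-t)(1-z)},\qquad \psi(z)=\int_0^1(t(1-t))^{\lambda-1}\psi_t(z)\,dt.$$
Each $\psi_t$ is concave with values in $[0,1]$. So $\psi$ is concave with values in $[0,K]$. Let $D_{uv}$ be the expected decrease of $\psi(\Pr(l_u=+1))$ when we start from the law $\nu$ and observe $\theta_v$.

**Lemma 3** *We have $\Gamma_{uv}\le KD_{uv}/n$.*

*Proof.* Assume $\Delta\neq0$. Relative to $f$, the joint density of $l_u=\pm1$ and $\theta_v=y$ is $g_\pm(y)=2(\nu_{\pm+}y+\nu_{\pm-}(1-y))$. Fix $t$, and abbreviate $Z=Z(t)$ and $q=q(t)$. Then
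$$g:=tg_++(1-t)g_-=2Z\,(qy+(1-q)(1-y)),\qquad (1-p)g_+-pg_-=2\Delta(2y-1).$$
The expected value of $\psi_t$ after the observation is $\int fg_+g_-/g$. Clearing denominators verifies the identity
$$\frac{g_+g_-}{g}=\frac{(1-t)(1-p)^2g_++tp^2g_-}{Z^2}-\frac{t(1-t)\,[(1-p)g_+-pg_-]^2}{Z^2g}.$$
The first term on the right integrates against $f$ to $\psi_t(p)$. The expected decrease of $\psi_t$ is therefore
$$2t(1-t)\frac{\Delta^2}{Z^3}I(q),\qquad I(q)=\int_0^1\frac{(2y-1)^2f(y)}{qy+(1-q)(1-y)}\,dy.$$

We claim that $I(q)\ge cf(q)$. For $\alpha\ge1$, the density $f$ is bounded and $I(q)\ge\mathbb E_0(2\theta-1)^2$. For $\alpha<1$, assume $q\ge\frac12$ by symmetry and restrict the integral to $y\le(1-q)/2$. This gives $I(q)\ge c(1-q)^{\alpha-1}\ge cf(q)$.

Consequently
$$D_{uv}\ge c\int_0^1(t(1-t))^\lambda f(q(t))\frac{\Delta^2}{Z(t)^3}\,dt.$$
Compare this with Eq. (3), using Lemma 1. ∎

**Lemma 4** *For fixed $u$ and $\Theta$, we have $\sum_{v\in\Theta\setminus\{u\}}\mathbb ED_{uv}\le K\sqrt{|\Theta|}$.*

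*Proof.* The reliabilities $\rho_v=|2\theta_v-1|$ are i.i.d. and independent of $l$. Given $\rho_v$, the sign of $2\theta_v-1$ equals $l_v$ with probability $(1+\rho_v)/2$. Let
$$R=\mathbb E\big[\psi(\Pr(l_u=+1\mid x_{-u}))\ \big|\ (\rho_v)_{v\in\Theta\setminus\{u\}}\big]\in[0,K].$$
For $v\in\Theta\setminus\{u\}$, we can write $\mathbb E[R\mid\rho_v]=\text{const}-d_v(\rho_v)$. Here $d_v(\rho)$ is the expected decrease of $\psi$ from an observation of $l_v$ with reliability $\rho$, given the potentials outside $\{u,v\}$. In particular, $\mathbb Ed_v(\rho_v)=\mathbb ED_{uv}$.

For $t\in[0,1]$, an observation of reliability $t\rho$ can be simulated by using one of reliability $\rho$ with probability $t$, and a fair coin otherwise. Concavity of $\psi$ gives $d_v(t\rho)\le t\,d_v(\rho)$, so $d_v(\rho)/\rho$ is nondecreasing. Apply the association inequality to $d_v(\rho)/\rho$ and $\rho$ under the size-biased law of $\rho$. This yields $\mathbb E[\rho\,d_v(\rho)]\ge\mathbb Ed_v(\rho)\,\mathbb E\rho^2/\mathbb E\rho$, that is,
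$$\operatorname{Cov}(-R,\rho_v)\ge\frac{\operatorname{Var}\rho}{\mathbb E\rho}\,\mathbb ED_{uv}.$$
Sum over $v$. By Cauchy–Schwarz, $\operatorname{Cov}(-R,\sum_v\rho_v)\le K\sqrt{|\Theta|}$. ∎

Since $D_{uv}$ does not depend on whether $v\in\Theta$, averaging Lemma 4 over $\Theta$ gives $s\sum_{v\ne u}\mathbb E_sD_{uv}\le K\sqrt{sN}$. Lemmas 2 and 3 now give
$$A_\infty-A^{\rm RR}_{nN}\le\frac Kn+\frac Kn\int_0^1\sqrt{N/s}\,ds\le\frac{K\sqrt N}n.\qquad∎$$

## C PROOF OF THEOREM 2

Exchanging the class names at a vertex, together with $\theta_v\mapsto1-\theta_v$, preserves both accuracies. So assume that the graph is homophilous. By (F1), $\Delta\ge0$. By Eq. (2), the probability $z_v=\Pr(l_v=+1\mid x_{-v})$ is nondecreasing in every other potential.

**Lemma 5** *For $0<\tau\le\frac14$ and $0<s\le1$,*
$$\sum_{u\ne v}\mathbb E_s\Big[\frac{\Delta}{Z(\tau)}+\frac{\Delta}{Z(1-\tau)}\Big]\le KN\,s^{-1/2}\,\tau^{-(1+\alpha)/2}.$$

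*Proof.* Fix $\Theta$. Call a function $\xi_v(x)$ an *innovation at $v$* if it is nondecreasing in $x_v$, nonincreasing in every other potential, and satisfies $\mathbb E[\xi_v\mid x_{-v}]=0$. For innovations at distinct vertices, the association inequality gives $\mathbb E[\xi_u\xi_v\mid x_{-u}]\le0$. Hence
$$\mathbb E\Big(\sum_v\xi_v\Big)^2\le\sum_v\mathbb E\xi_v^2.\tag{6}$$

We use two families of innovations. Let $\sigma_v^2$ be the variance of $x_v$ under $\mathbb E_0$. It is at least its value for a single label, so $\sigma_v^2\ge c$. The first family is
$$\eta_v=x_v-\mathbb E[x_v\mid x_{-v}]=x_v-\tfrac12-2\sigma_v^2(2z_v-1),\qquad v\in V.$$
The second is
$$\xi_u=\frac{\mathbf 1(\theta_u>1-\tau)}{\Pr(\theta_u>1-\tau\mid x_{-u})}-1,\qquad u\in\Theta.$$
The denominator equals $\int_{1-\tau}^12(z_uy+(1-z_u)(1-y))f(y)\,dy$. It is nondecreasing in $z_u$ and is at least $c\tau^{1+\alpha}$. So both families are innovations, with $\mathbb E\eta_v^2\le1$ and $\mathbb E\xi_u^2\le K\tau^{-1-\alpha}$. By Eq. (6) and Cauchy–Schwarz,
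$$-\sum_{u\in\Theta}\sum_{v\ne u}\mathbb E[\xi_u\eta_v]=\sum_{u\in\Theta}\mathbb E[\xi_u\eta_u]-\mathbb E\Big[\sum_{u\in\Theta}\xi_u\sum_v\eta_v\Big]\le K\sqrt{|\Theta|N}\,\tau^{-(1+\alpha)/2}.\tag{7}$$

For $v\ne u$, let $\eta_v^\tau$ be $\eta_v$ with $x_u$ replaced by $1-\tau$. We have $\eta_v\le\eta_v^\tau$ wherever $\xi_u+1>0$, and $\eta_v^\tau$ does not depend on $x_u$. Therefore
$$\mathbb E[\xi_u\eta_v]=\mathbb E[(\xi_u+1)\eta_v]\le\mathbb E\eta_v^\tau=-4\sigma_v^2\,\mathbb E[q(1-\tau)-q(\tfrac12)]\le-c\,\mathbb E\frac{\Delta}{Z(1-\tau)},$$
where the last step uses Eq. (2).

Insert this into Eq. (7) and average over $\Theta$. The condition $u\in\Theta$ contributes a factor $s$ on the left, while $\mathbb E_s\sqrt{|\Theta|}\le\sqrt{sN}$. This bounds the terms with $Z(1-\tau)$. Exchanging the class names everywhere bounds those with $Z(\tau)$. ∎

Since $q$ is nondecreasing, $\int_0^1 f(q(t))q'(t)\,dt\le1$. Eqs. (2) and (3) then give
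$$\Gamma_{uv}\le2\sup_t\frac{k_n(t)\,\Delta}{Z(t)}.$$

Suppose $\alpha\ge1$. Lemma 1 and $Z(t)\ge\bar t$ give $\Gamma_{uv}\le K\Delta/n\le K\Delta/(nZ(\frac14))$. Lemma 5 with $\tau=\frac14$ yields $\sum_{u\neq v}\mathbb E_s\Gamma_{uv}\le KNs^{-1/2}/n$.

Suppose $\alpha<1$, and let $\tau$ range over $\frac14,\frac18,\dots$. If $\tau\le t\le2\tau$, then $Z(\tau)\le2Z(t)$. The symmetric statement holds for $t\ge\frac12$. By Lemma 1,
$$\Gamma_{uv}\le K\sum_\tau\tau^\alpha\min(\tau,1/n)\Big[\frac{\Delta}{Z(\tau)}+\frac{\Delta}{Z(1-\tau)}\Big].$$
Lemma 5 now gives
$$\sum_{u\ne v}\mathbb E_s\Gamma_{uv}\le KNs^{-1/2}\sum_\tau\tau^{(\alpha-1)/2}\min(\tau,1/n)\le KNs^{-1/2}n^{-(1+\alpha)/2},$$
because the terms decay geometrically on both sides of $\tau=1/n$. In both cases, Lemma 2 proves the upper bound.

For the last assertion, the first equality of Eq. (5) with $\Phi(t)=t^2$ gives
$$\int_0^1k_n(t)\,dt=\mathbb E_0\operatorname{Var}(\theta\mid\text{labels})=\frac{\mathbb E_0[\omega(1-\omega)]}{n+2\alpha+1}\ge\frac cn.$$
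So $k_n(t)\ge c/n$ for some $t\in(0,1)$. Rank-one matrices on a path can make the classes independent with $\Pr(l_v=+1)=1-t$. By Eq. (4), round robin is then exactly $k_n(t)$ below the ceiling. ∎

## D PROOF OF THEOREM 3

A *$\delta$-code* is a set $\mathcal C\subseteq\{\pm1\}^V$ of at least two labelings, any two of which differ in at least $\delta N$ places. We first take the prior to be uniform on such a set. Constants may depend on $\delta$, which will depend only on $\alpha$.

Let $l$ be the true labeling, and let $D(l')=\{v:l'_v\ne l_v\}$. The posterior log-odds against the truth are
$$U(x)=\log\sum_{l'\in\mathcal C\setminus\{l\}}\ \prod_{v\in D(l')}\frac{x_v^{(-l_v)}}{x_v^{(l_v)}},\qquad\text{so that}\qquad \mu_x(l)=\frac1{1+e^{U(x)}}.$$
Write $\vartheta_v=\theta_v^{(l_v)}$.

### D.1 UNCOLLECTED EVIDENCE

**Lemma 6** *There is $c_1>0$ such that, for every $\delta$-code and every policy with budget $T\ge N$, the number $\kappa=c_1N^2/T$ satisfies*
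$$\Pr\big(U(\theta)>U(\omega)-\kappa\big)\le2e^{-\kappa}.$$

*Proof.* Condition on $l$ and on the entire run of the policy. Let $a_v-\alpha$ and $b_v-\alpha$ count the labels at $v$ that agree and disagree with $l_v$. The $\vartheta_v$ are then independent, with laws $\mathrm{Beta}(a_v+1,b_v)$. Call their joint law $Q$.

The variable
$$\zeta_v=\frac{a_v(1-\vartheta_v)}{b_v\vartheta_v}$$
is the density of $\mathrm{Beta}(a_v,b_v+1)$ relative to $\mathrm{Beta}(a_v+1,b_v)$. Hence $\prod_{v\in D(l')}\zeta_v$ is the density of a product law $Q_{l'}$ relative to $Q$. By the definition of $U$, the ratio $e^{U(\theta)-U(\omega)}$ is a convex combination of these densities, with weights fixed by the conditioning. We construct one test that separates $Q$ from every $Q_{l'}$.

Let $F_{a,b}$ and $f_{a,b}$ be the Beta distribution function and density. Differentiation verifies that
$$F_{a,b+1}(t)-F_{a+1,b}(t)=\frac{f_{a+1,b+1}(t)}{a+b+1}.$$
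The law $\mathrm{Beta}(a+1,b+1)$ has variance at most $1/(4(a+b+3))$, so its density is at least $c\sqrt{a+b+3}$ somewhere. Thus, for each $v$, the displayed difference is at least $c/\sqrt{n_v+1}$ at some point $t_v$. Define
$$S=\sum_v\big[\mathbf 1(\vartheta_v\le t_v)-Q(\vartheta_v\le t_v)\big].$$
Its mean under $Q$ is zero. By Jensen's inequality, its mean under $Q_{l'}$ is at least
$$c\sum_{v\in D(l')}\frac1{\sqrt{n_v+1}}\ge\frac{c\,|D(l')|^{3/2}}{\sqrt{T+N}}\ge\frac{c\,(\delta N)^{3/2}}{\sqrt{2T}}=:2M.$$

Set $\kappa=M^2/N$. Hoeffding's inequality gives $Q(S>M)\le e^{-2\kappa}$ and $Q_{l'}(S\le M)\le e^{-2\kappa}$ for every $l'\neq l$. Taking the convex combination,
$$\mathbb E_Q\big[e^{U(\theta)-U(\omega)}\mathbf 1(S\le M)\big]\le e^{-2\kappa}.$$
By Markov's inequality, the event in the lemma has probability at most $e^{-2\kappa}+e^{-\kappa}$. ∎

### D.2 CODES AT THE THRESHOLD

Let $\operatorname{suc}(\mathcal C)=\mathbb E\max_{l'}\mu_\theta(l')$ be the optimal probability of recovering $l$ from $\theta$. Call $\mathcal C$ *symmetric* if the coordinate permutations that preserve it act transitively on its elements.

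**Lemma 7** *Let $\mathcal C$ be a symmetric $\delta$-code with $\frac14\le\operatorname{suc}(\mathcal C)\le\frac12$. For large $N$ and all $w\ge3$,*
$$\Pr\big(-w\le U(\theta)\le-\log3\big)\ge c\min\{1,w/\sqrt N\}.$$

*Proof.* By symmetry, the law of $U(\theta)$ given $l$ does not depend on $l$, so fix $l$. The variables $L_v=\log(\vartheta_v/(1-\vartheta_v))$ are i.i.d., with density proportional to $e^{(\alpha+1)y}/(1+e^y)^{2\alpha+1}$. This density is positive and continuous with exponential tails, so (F2) applies. As a function of $L$,
$$U=\log\sum_{l'\ne l}\exp\Big(-\sum_{v\in D(l')}L_v\Big).$$
It satisfies $\|\nabla U\|_2\le\sqrt N$, and $U(L+t\mathbf 1)\le U(L)-t\delta N$ for $t\ge0$.

We first show that $U$ has constant probability of lying on each side of $-\log3$. If $U<0$, the most likely labeling is the true one. Hence $\Pr(U\ge0)\ge\frac12$.

For the other side,
$$\mathbb E\,\mu_\theta(l)=\mathbb E\sum_{l'}\mu_\theta(l')^2\ge\operatorname{suc}(\mathcal C)^2\ge\tfrac1{16}.$$
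So $\mu_\theta(l)\ge\frac1{32}$, or equivalently $U\le\log31$, with probability at least $\frac1{32}$. With $t=\log93/(\delta N)$, it follows that $\Pr(U(L+t\mathbf 1)\le-\log3)\ge\frac1{32}$.

The log-density of $L_v$ has a bounded second derivative. The relative entropy between $L$ and $L+t\mathbf 1$ is therefore at most $KNt^2=O(1/N)$. By Pinsker's inequality, $\Pr(U\le-\log3)\ge\frac1{64}$ for large $N$.

Let $P$ be the probability in the lemma. We may assume $P\le\frac1{128}$, and then $\Pr(U\le-w)\ge\frac1{128}$. Apply (F2) to $\phi=\max\{-w,\min\{U,-\log3\}\}$. This function takes each of its two extreme values with probability at least $\frac1{128}$, and its gradient vanishes outside the event in the lemma. Thus
$$\frac{w-\log3}{128}\le\mathbb E|\phi-\operatorname{median}\phi|\le K\sqrt N\,P.\qquad∎$$

### D.3 THE GRAPH

**Lemma 8** *There is $\delta>0$ such that the following holds for all large $N$. Some heterophilous graph with $N$ vertices and maximum degree at most $K$ has a prior $\mu$ within total variation distance $3/N$ of the uniform law on a symmetric $\delta$-code $\mathcal C$ with $\frac14\le\operatorname{suc}(\mathcal C)\le\frac12$.*

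*Proof.* Put $r=\lceil5+6/\alpha\rceil$. Choose a multiple $m$ of 3 with $N/2\le2^{5r}m\le N$. Take the checks from (F3), and let each variable range over $\mathbb F_2^r$. The solution space $\mathcal S_0$ has at least $2^{rm}$ elements. For $0\le j\le2rm$, let $\mathcal S_j$ be the subspace in which the first $j$ of the $2rm$ bits vanish.

*Vertices and edges.* Create one vertex for each check and each of its $2^{5r}$ satisfying assignments. Join two vertices if their assignments disagree on a shared variable. The vertices of each check form a clique. To reach exactly $N$ vertices, add pendant vertices, at most one per original vertex. Each check meets at most twelve others, so all degrees lie between 1 and $13\cdot2^{5r}$.

*Codes.* A solution selects one vertex from each check. Give these $m$ vertices class $+1$ and all other vertices class $-1$. Let $\mathcal C_j$ be the image of $\mathcal S_j$.

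Distinct solutions differ on at least $\delta_0m$ variables, and hence on at least $\delta_0m/2$ checks. Their labelings therefore differ in at least $\delta N$ places, where $\delta=\delta_02^{-5r-1}$. Adding a fixed element of $\mathcal S_j$ permutes the vertices of each check. These permutations show that $\mathcal C_j$ is symmetric.

*Tuning.* The relative entropy of $\mathrm{Beta}(\alpha+1,\alpha)$ with respect to $\mathrm{Beta}(\alpha,\alpha+1)$ is $1/\alpha$. Every codeword has $m$ positive entries. Comparing with the law of $\theta$ under the all-negative labeling therefore bounds the mutual information between $l$ and $\theta$ by $m/\alpha$. Fano's inequality gives
$$\operatorname{suc}(\mathcal C_0)\le\frac{m/\alpha+\log2}{rm\log2}<\frac14 .$$
The last code has one element, so its success probability is 1. Also, $\mathcal C_{j+1}$ contains at least half of $\mathcal C_j$. Using its decoder on $\mathcal C_j$ shows that $\operatorname{suc}(\mathcal C_j)\ge\frac12\operatorname{suc}(\mathcal C_{j+1})$. Hence the first $j$ with $\operatorname{suc}(\mathcal C_j)\ge\frac14$ also has $\operatorname{suc}(\mathcal C_j)\le\frac12$. Take $\mathcal C=\mathcal C_j$.

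*Matrices.* Call a vertex *forbidden* if it is pendant or if its assignment sets one of the first $j$ bits to 1. For $0<\epsilon<1$, let $y_u=\epsilon$ if $u$ is forbidden, and $y_u=N^{2/\deg u}$ otherwise. Define
$$C_{uv}(+,+)=\epsilon^3,\qquad C_{uv}(+,-)=y_u,\qquad C_{uv}(-,+)=y_v,\qquad C_{uv}(-,-)=1.$$
The determinant $\epsilon^3-y_uy_v$ is negative. As $\epsilon\to0$, the law of the positive set converges to a law on independent sets $J$ with no forbidden vertex, with weights $N^{2|J|}$.

Such sets of size $m$ correspond exactly to $\mathcal S_j$. Consider those that miss exactly a given collection of $i$ checks. Setting the uncovered variables to zero maps them injectively into the solutions of the system for $\mathcal S_j$ with $ri$ binary equations removed. So there are at most $2^{ri}|\mathcal S_j|$ of them. The total weight outside $\mathcal C$, relative to the weight of $\mathcal C$, is at most
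$$(1+2^r/N^2)^m-1\le e^{1/N}-1\le2/N.$$
A sufficiently small $\epsilon$ completes the construction. ∎

### D.4 COMPLETING THE PROOF

The gap is nonincreasing in $T$, so assume $N\le T\le N^2/\log^2N$. Then $\kappa\ge c_1\log^2N$. Use the uniform prior on the code of Lemma 8, and fix any policy with guesses $\hat l$. Let
$$\mathcal E=\{-\kappa/2\le U(\theta)\le-\log3\}.$$
By Lemma 7, $\Pr(\mathcal E)\ge c\min\{1,N^{3/2}/T\}$. By Lemma 6, $U(\omega)\ge\kappa/2$ holds on $\mathcal E$, apart from an event of probability at most $2e^{-\kappa}$.

At most one codeword lies at distance less than $\delta N/2$ from $\hat l$. If it exists, it is determined by the run of the policy. The probability that it is the true labeling while its posterior probability is at most $e^{-\kappa/2}$ is thus at most $e^{-\kappa/2}$. Since $U(\omega)\ge\kappa/2$ implies $\mu_\omega(l)\le e^{-\kappa/2}$, we obtain
$$\Pr\big(\mathcal E\text{ holds and }\hat l\text{ has at least }\delta N/2\text{ errors}\big)\ge\Pr(\mathcal E)-3e^{-\kappa/2}.$$

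On $\mathcal E$ we have $\mu_\theta(l)\ge\frac34$, so $l_vX_v\ge\frac12$ for every $v$. By Proposition 2, the policy's accuracy is below the ceiling by at least
$$\frac\delta4\big(\Pr(\mathcal E)-3e^{-\kappa/2}\big).$$

Finally, replace the uniform prior by the graph prior $\mu$. The accuracy of every procedure changes by at most $3/N$, so the gap changes by at most $6/N$. Both $e^{-\kappa/2}$ and $1/N$ are $o(N^{-1/2})$, whereas $\min\{1,N^{3/2}/T\}\ge N^{-1/2}$. For large $N$, this proves
$$A_\infty-A_T\ge c\min\{1,N^{3/2}/T\}.\qquad∎$$
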